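# Tight Worst-Case Convergence Rate of a Primal-Dual Energy Minimization Algorithm for Parallel Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The primal-dual algorithm of Bampis et al. [1] minimizes the energy of a preemptive open shop with $n$ jobs, $m$ processors and power function $s^\alpha$, $\alpha>1$. Lennerstad [8] showed that for $m\ne n$ it converges linearly near the solution, at a rate that depends on the instance. We determine the worst-case number of rounds that the whole run needs, in exact arithmetic, to reduce the total violation of the deadline $d$ to $\varepsilon d$. For fixed $\alpha$, all $m,n\ge2$ and $0<\varepsilon<1$, it is $\Theta(\min(m,n)/\varepsilon)$. The upper bound is independent of the amounts of work.

We also find the leading constant. For fixed $m$ and $n\ge2$, the worst case is asymptotic to $\kappa/\varepsilon$ as $\varepsilon\to0$, where $\kappa=\frac{n-1}{\alpha}$ if $m\ge n$ and $\kappa=\frac{m-1}{\alpha}+\frac1{\alpha+1}$ if $m<n$.

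## I. INTRODUCTION

A processor with variable speed saves energy by running as slowly as the deadlines permit. In a preemptive open shop, the best speeds solve a convex program. Bampis, Chau, Letsios, Lucarelli and Milis [1] solve this program by alternately raising the Lagrange multipliers of the processors and lowering those of the jobs. They prove convergence and leave the complexity open.

Lennerstad [8] linearizes the algorithm at the solution. For $m\ne n$ he finds that each round multiplies the total non-feasibility by at most an instance-dependent constant $C<1$. This gives local complexity $O(mn\log\frac1\varepsilon)$. He leaves open the case $m=n$, and asks whether non-linearity slows the algorithm down or speeds it up. Here we find the best bound that holds from the first round and for all instances of a given size.

**Related work.** The scheduling problem can be solved in polynomial time through convex cost flows [2]. It is also an $\alpha$-fair packing problem. For fixed $\alpha>1$, the method of [3] approximates such problems in $1/\varepsilon$ iterations times a factor polylogarithmic in the size, in $1/\varepsilon$ and in the range of the coefficients. These results concern other algorithms.

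The closest relative of the algorithm of [1] is Sinkhorn's matrix scaling, which has equality constraints and entries exponential in the multipliers. For that method, Kalantari and Khachiyan [7] gave a $2\times2$ example needing $\Omega(1/\varepsilon)$ iterations, and He [6] proved the lower bound $\Omega(n/\varepsilon)$ for the $\ell_1$ error. Wang [9] proved that the error after $k$ iterations is $O(1/k)$ on feasible instances, with a constant that grows with the range of the entries. One step of his proof weights the errors by depth in an acyclic graph. The height function below plays a similar part, but it changes during the run.

**Problem formulation.** There are processors $M_1,\dots,M_m$ and jobs $J_1,\dots,J_n$. Job $J_j$ needs work $w_{ij}\ge0$ on $M_i$, and the pair $(i,j)$ is an *operation* if $w_{ij}>0$. Preemption is allowed, but no job or processor takes part in two operations at once. Running at speed $s$ uses power $s^\alpha$, where $\alpha>1$. All work must be done by time $d$ with the least possible energy.

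**Contribution of this paper.** We construct slow instances and prove that no instance is slower (Theorem 1). The bounds agree up to a factor depending only on $\alpha$ for all $m,n\ge2$ and $0<\varepsilon<1$, including $m=n$. They agree up to a factor $1+o(1)$ when the size is fixed and $\varepsilon\to0$. The main difficulty is that the multipliers can span arbitrarily many orders of magnitude, while the upper bound must not depend on this span.

For $m<n$ and $\varepsilon\to0$, we also show that the worst-case order is reached on instances that are solved in one round once the multipliers are near the solution. Thus non-linearity can account for the entire running time.

## II. THE CONVEX PROBLEM AND THE PRIMAL-DUAL ALGORITHM

### A. The convex problem

Let $t_{ij}=w_{ij}/s_{ij}$ be the time of operation $(i,j)$ at speed $s_{ij}$. Sums involving $w_{ij}$ or $t_{ij}$ run over operations only. The *load* of $M_i$ is $\sum_jt_{ij}$, and that of $J_j$ is $\sum_it_{ij}$. A preemptive schedule of length $d$ exists exactly when all loads are at most $d$ [4]. We take $d$ as the unit of time, so the problem is

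$$\min\sum_{i,j}w_{ij}^\alpha t_{ij}^{1-\alpha}\qquad\text{subject to}\qquad\sum_jt_{ij}\le1,\quad\sum_it_{ij}\le1,\quad t_{ij}>0.$$

A job or processor with load 1 is *tight*. Put $p=1/\alpha$, and let $\beta_i,\gamma_j\ge0$ be the multipliers of [1], [8] divided by $\alpha-1$. By the Karush-Kuhn-Tucker conditions, feasible times are optimal if

$$t_{ij}=w_{ij}(\beta_i+\gamma_j)^{-p}\tag{1}$$

and every job and processor with a positive multiplier is tight. We read $0^{-p}$ as $\infty$.

### B. The primal-dual algorithm

The algorithm starts from $\beta^0=0$ and computes, for $k=0,1,\dots$,

$$\begin{aligned}\gamma_j^k&=\min\Big\{\gamma\ge0:\ \sum_iw_{ij}(\beta_i^k+\gamma)^{-p}\le1\Big\},\\ \beta_i^{k+1}&=\min\Big\{\beta\ge0:\ \sum_jw_{ij}(\beta+\gamma_j^k)^{-p}\le1\Big\}.\end{aligned}\tag{2}$$

We assume exact arithmetic. Both maps in (2) reverse order, and $\beta^1\ge\beta^0$. Hence $\beta^k$ is non-decreasing and $\gamma^k$ is non-increasing. As in [1], [8], a round raises $\beta_i$ on each overloaded processor until it is tight, and then lowers each $\gamma_j$ until the job is tight or $\gamma_j=0$.

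Let $t^k$ be the times (1) at $(\beta^k,\gamma^k)$, that is, after $k$ rounds. Following [8], but without linearizing, we measure progress by the *total non-feasibility*

$$E_k=\sum_i\Big(\sum_jt_{ij}^k-1\Big)^+ .$$

This also controls the energy. The times $t^k$ satisfy the optimality conditions of the relaxed problem in which each overloaded processor has its current load as deadline. So if $E_k\le\varepsilon$, multiplying all speeds by $1+\varepsilon$ gives a feasible schedule with at most $(1+\varepsilon)^{\alpha-1}$ times the optimal energy.

### C. Transfer of non-feasibility

Let $h^k$ be the times (1) at $(\beta^{k+1},\gamma^k)$, halfway through the next round. Put

$$\rho^k=t^k-h^k\ge0\quad(k\ge0),\qquad\pi^k=t^k-h^{k-1}\ge0\quad(k\ge1).$$

Here $\rho$ is the time removed by the processors and $\pi$ is the time added by the jobs. In particular $E_k=\sum_{i,j}\rho_{ij}^k$. By (2),

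$$\sum_it_{ij}^k=\min\Big\{1,\sum_iw_{ij}(\beta_i^k)^{-p}\Big\},\qquad\sum_jh_{ij}^k=\min\Big\{1,\sum_jw_{ij}(\gamma_j^k)^{-p}\Big\}.\tag{3}$$

The first quantity is non-increasing in $k$, and the second is non-decreasing. Equivalently,

$$\sum_i\pi_{ij}^k\le\sum_i\rho_{ij}^{k-1}\ \text{ for all }j,\qquad\sum_j\rho_{ij}^k\le\sum_j\pi_{ij}^k\ \text{ for all }i.\tag{4}$$

Hence $E_k\le E_{k-1}$.

Write $\mu=\min(m,n)$. From (3) and $h^k\le t^k$ we get $\sum_{i,j}h_{ij}^k\le\mu$. A processor with $\beta_i^{k+1}>0$ is tight in $h^k$, so there are at most $\mu$ such processors.

## III. MAIN RESULTS

Let $T(w,\varepsilon)$ be the least $k$ with $E_k\le\varepsilon$. Let $R(m,n,\varepsilon)$ be its supremum over all instances with $m$ processors and $n$ jobs.

**Theorem 1:** Let $\alpha>1$, $m\ge1$, $n\ge2$ and $\mu=\min(m,n)$.

(a) For $0<\varepsilon<1$,

$$(\mu-1)\max\Big\{1,\Big\lfloor\frac1{\alpha\varepsilon}\Big\rfloor\Big\}\ \le\ R(m,n,\varepsilon)\ \le\ \frac{234\,\mu}{\varepsilon}.$$

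Both bounds remain true if $E_k$ is replaced by the largest overload of a single processor.

(b) For fixed $m$, $n$ and $\alpha$,

$$\lim_{\varepsilon\to0}\varepsilon R(m,n,\varepsilon)=\kappa:=\begin{cases}\dfrac{n-1}{\alpha}&\text{if }m\ge n,\\[2mm]\dfrac{m-1}{\alpha}+\dfrac1{\alpha+1}&\text{if }m<n.\end{cases}$$

(c) Let $m<n$. As $\varepsilon\to0$, there are instances, depending on $\varepsilon$, with $T(w,\varepsilon)\ge(1-o(1))\frac{m}{(\alpha+1)\varepsilon}$ and with no tight job at the optimum. On each of them, one round from any $\beta$ sufficiently close to the optimum gives the exact solution.

All the lower bounds hold for instances in which every $w_{ij}$ is a positive integer.

Section III-A constructs the slow instances. Section III-B gives the uniform upper bound (Theorem 7), and Section III-C sharpens it for small $\varepsilon$. The parts are assembled in Section III-D.

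### A. Slow instances

The first family is a *star*. It has processors $M_1,\dots,M_m$ and jobs $J_0,\dots,J_m$. Its only operations have $w_{ii}=1$ and $w_{i0}=c$ for $1\le i\le m$, where $c>0$ and $mc/(1+c)<1$. By symmetry, all $\beta_i^k$ have a common value $u^k$.

**Lemma 2:** In a star, $u^k\le(1+c)^\alpha$, and the load of $J_0$ in $t^k$ is at least $mc/(1+c)$. As long as $u^k\le1$, this load equals $E_k$. The first $k$ with $u^k>1$ is at least $\frac{1-o(1)}{(\alpha+1)c}$ as $c\to0$.

*Proof.* The value $(1+c)^\alpha$ always makes a processor feasible. This bounds $u^k$, and the bound on the load follows from (3).

If $u^k\le1$, then $\gamma_i^k=1-u^k$ and $t_{ii}^k=1$ for $i\ge1$. So every processor is overloaded, and $E_k$ is the load of $J_0$. With $\Delta=u^{k+1}-u^k$, tightness in $h^k$ gives

$$1-(1+\Delta)^{-p}=h_{i0}^k\le c\,(u^{k+1})^{-p}.$$

Fix $\theta\in(0,1)$. If $u^{k+1}\ge\theta$, the right side tends to zero uniformly with $c$. Hence $p\Delta\le(1+o(1))\,c\,(u^{k+1})^{-p}$, and

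$$\int_{u^k}^{u^{k+1}}u^p\,du\le(1+o(1))\,\alpha c.$$

These steps must cover $[\theta,1]$, so there are at least $(1-o(1))\frac{1-\theta^{1+p}}{(1+p)\alpha c}$ of them. Let $\theta\to0$. ∎

The second family passes a fixed overload from one processor to the next. Let $0<\eta<1$, and put

$$\tau=(1-\eta)^{-\alpha}-1,\qquad c=\frac{\eta}{1-\eta},$$

so that $(1+c)^\alpha=1+\tau$. A *chain* of length $r$ has processors $M_1,\dots,M_r$, jobs $J_0,\dots,J_r$ and a large parameter $\Lambda$. The operations of $J_1,\dots,J_r$ have

$$w_{ii}=\Lambda^{-2ip}\quad(1\le i\le r),\qquad w_{i+1,i}=\Lambda^{-(2i+1)p}\quad(1\le i<r).$$

There are two choices for $J_0$.

- In *type I* there is an extra processor $M_0$, and $w_{00}=1-\eta$, $w_{10}=\eta$.
- In *type II* the only operation of $J_0$ has $w_{10}=c\,w_{11}$.

**Lemma 3:** Fix $k$ and let $\Lambda\to\infty$. For $1\le i\le r$, the quantity $\Lambda^{2i}\beta_i^k$ has a finite limit $u_i^k$, and $t_{ii}^k\to\max(1,u_i^k)^{-p}$. The jobs $J_1,\dots,J_{r-1}$ are tight in $t^k$ for large $\Lambda$. We have $u_i^0=0$ and, for $i\ge2$,

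$$u_i^{k+1}=\min(1,u_i^k)+(u_{i-1}^k-1)^+.\tag{5}$$

In type I, (5) also holds for $i=1$ with $u_0^k:=1+\tau$, and the load of $M_i$, $i\ge1$, tends to

$$1+\max(1,u_i^k)^{-p}-\max(1,u_{i-1}^k)^{-p}.\tag{6}$$

In type II, $u_1^k$ is the sequence of the star with one processor.

*Proof.* With $\hat\beta_i=\Lambda^{2i}\beta_i$ and $\hat\gamma_i=\Lambda^{2i}\gamma_i$, we have for $i\ge1$

$$t_{ii}=(\hat\beta_i+\hat\gamma_i)^{-p},\qquad t_{i+1,i}=(\hat\beta_{i+1}/\Lambda+\Lambda\hat\gamma_i)^{-p}.$$

Assume by induction that $\hat\beta_i^k\to u_i^k$ for all $i\ge1$. Since $t_{ii}^k\le1$, we have $\hat\gamma_i^k\ge(1-\hat\beta_i^k)^+$. Conversely, any fixed $\hat\gamma_i>(1-u_i^k)^+$ makes $J_i$ feasible for large $\Lambda$. Thus $\hat\gamma_i^k\to(1-u_i^k)^+$, which gives the limit of $t_{ii}^k$.

For $i<r$, the inequality $t_{i+1,i}^k\le1$ forces $\Lambda\hat\gamma_i^k\ge1-o(1)$. So $J_i$ is tight, and $t_{i+1,i}^k\to1-\max(1,u_i^k)^{-p}$. The same lower bound shows that this limit is unchanged if $\hat\beta_{i+1}^k$ is replaced by any fixed $u>0$. At such a value, the load of $M_{i+1}$ therefore tends to

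$$\big(u+(1-u_{i+1}^k)^+\big)^{-p}+1-\max(1,u_i^k)^{-p}.$$

This is strictly decreasing in $u$. It equals 1 at $u=\max(1,u_i^k)-(1-u_{i+1}^k)^+\ge0$. Hence $\hat\beta_{i+1}^{k+1}$ converges to this value, which is (5).

It remains to treat $M_1$. In type I, $M_0$ has one operation and is never overloaded, so $\beta_0^k=0$. Since $\beta_1^k\to0$, we get $\gamma_0^k\to1$. Thus $t_{10}\to\eta=1-(1+\tau)^{-p}$ whenever $\hat\beta_1$ stays bounded, and the same argument applies.

In type II, $\Lambda^2\gamma_0^k=(c^\alpha-\hat\beta_1^k)^+$. The load of $M_1$ at $\hat\beta_1=u>0$ then tends to

$$\big(u+(1-u_1^k)^+\big)^{-p}+c\big(u+(c^\alpha-u_1^k)^+\big)^{-p}.$$

This strictly decreasing function is the one that defines the next multiplier in the star with one processor. ∎

### B. Error analysis

We now consider an arbitrary instance. The first lemma bounds how much time can ever be removed from one operation.

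**Lemma 4:** If $t_{ij}^k\le\lambda$ for all $k$ in a set $\mathcal K$, then $\sum_{k\in\mathcal K}\rho_{ij}^k\le2\lambda$. Moreover, $E_{4\mu}\le2\mu$.

*Proof.* We have

$$\rho_{ij}^k=\int_{\beta_i^k}^{\beta_i^{k+1}}p\,w_{ij}(b+\gamma_j^k)^{-p-1}\,db.$$

Put $z=(w_{ij}/\lambda)^\alpha$. For $k\in\mathcal K$ we have $b+\gamma_j^k\ge\max(b,z)$ in this integral. The intervals of integration do not overlap, so the sum is at most

$$\int_0^\infty p\,w_{ij}\max(b,z)^{-p-1}\,db=(p+1)\lambda\le2\lambda.$$

If $n\le m$, the second claim follows from $E_0\le n$. Let $m<n$. A job with $\gamma_j^{4m-1}>0$ is tight in $t^0,\dots,t^{4m-1}$. The first claim with $\lambda=1$ gives $\sum_{k<4m}\sum_ih_{ij}^k\ge4m-2m$ for such a job. The sum of these quantities over all jobs is at most $4m^2$, so there are at most $2m$ such jobs. Only they contribute to $\pi^{4m}$, each by at most 1. Now (4) gives $E_{4m}\le2m$. ∎

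Summing Lemma 4 over all operations gives $\sum_kE_k\le2mn$. To replace $mn$ by $\mu$ we use a potential with two parts. Non-feasibility tends to move towards smaller multipliers, and a *height* records this descent. It can also stay in one operation while $\beta_i$ rises and $\gamma_j$ falls, and a *reserve* pays for such rounds.

**The height.** Let $\beta\ge0$ have at most $\mu$ positive entries. For each positive entry put $I_i=[\ln\beta_i-3,\ln\beta_i+3]$. Define

$$N_\beta(\ell)=-\sum_{i:\beta_i>0}\big|I_i\cap[\ell,\infty)\big|,\qquad\Phi_\beta(g)=\min_{r\ge0}\big\{N_\beta(\ln g-r)+r\big\}\quad(g>0),$$

where $|\cdot|$ denotes length. The function $\Phi_\beta$ is constant for small $g$, and we give it that value at $g=0$. It has three properties.

- (H1) $-6\mu\le\Phi_\beta\le0$, and $\Phi_\beta(g)$ is non-increasing in each $\beta_i$.
- (H2) $0\le\Phi_\beta(\tilde g)-\Phi_\beta(g)\le\ln(\tilde g/g)$ for $0<g\le\tilde g$.
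- (H3) The last inequality is an equality if $\ln g$ and $\ln\tilde g$ lie in the same $I_i$.

Property (H1) and monotonicity in $g$ are inherited from $N_\beta$. The upper bound in (H2) follows by increasing $r$ by $\ln(\tilde g/g)$. For (H3), note that $N_\beta$ has slope at least 1 on $I_i$. The minimum defining $\Phi_\beta(\tilde g)$ is therefore attained at some $r\ge\ln(\tilde g/g)$, which gives equality.

It follows that for $\beta_i>0$, $g\ge0$ and $\sigma=\ln(g/\beta_i)$,

$$\min(\sigma,3)\le\Phi_\beta(g)-\Phi_\beta(\beta_i)\le\max(\sigma,-3).\tag{7}$$

Heights will be weighted by the convex function

$$F(s)=\begin{cases}50e^{s/50},&s\le0,\\50+s,&s\ge0.\end{cases}$$

It satisfies $0<F'\le1$, $F\ge50F'$, and $F'(s+r)\le e^{r/50}F'(s)$ for $r\ge0$. Integrating the last inequality gives, for all real $A$ and $D$,

$$F(A)-F(A-D)\ge F'(A)\chi(D),\qquad\text{where }\chi(D)=\int_0^De^{-r/50}\,dr.\tag{8}$$

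The function $\chi$ is increasing, and $\chi(D)\le D$.

**The reserve.** Consider an operation with work $w$, processor multiplier $b$ and job multiplier $g$, where $b+g>0$. Put $t=w(b+g)^{-p}$ and $\sigma=\ln(g/b)\in[-\infty,\infty]$. Its reserve is

$$Q(b,g)=t\,q(\sigma),\qquad q(\sigma)=\int_{-\infty}^\sigma e^{-|r|/2}\,dr.$$

The function $Q$ is continuous, and $0\le Q\le4t$.

**Lemma 5:**

(i) If $b$ increases with $g$ fixed, then $-dQ\ge\big(\max(\sigma,-3)+\frac52\big)|dt|$.

(ii) If $g$ decreases with $b>0$ fixed, then $dQ\le\big(\chi(2+\min(\sigma,3))-\frac12\big)\,dt$.

(iii) If $b$ increases and $g$ decreases by the same amount $\delta$, then $Q$ decreases by at least $2\delta t/(b+g)$.

*Proof.* Let $G(\sigma)=q(\sigma)+(1+e^\sigma)q'(\sigma)$. For $\sigma\ge0$ we have $G(\sigma)=4+2\sinh(\sigma/2)\ge4+\sigma$. For $\sigma\le0$ we have $G(\sigma)\ge3e^{\sigma/2}\ge\sigma+2+2\ln\frac32$. Since also $G\ge0$,

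$$G(\sigma)\ge\max(\sigma,-3)+\tfrac{11}4.\tag{9}$$

(i) If $g=0$, then $Q=0$ and the claim is trivial. Otherwise $t\,d\sigma=\alpha(1+e^\sigma)\,dt$ and $dt<0$. As $\alpha>1$, this gives $-dQ\ge G(\sigma)|dt|$, and (9) applies.

(ii) Here $t\,d\sigma=-\alpha(1+e^{-\sigma})\,dt$ and $dt>0$. Using $q(-\sigma)=4-q(\sigma)$, we get $dQ\le(4-G(-\sigma))\,dt$. Put $D=2+\min(\sigma,3)\le5$.

If $D\ge0$, then (9) gives $4-G(-\sigma)\le D-\frac34$, while $\chi(D)\ge D-D^2/100\ge D-\frac14$. If $D<0$, then $|\sigma|=2-D$ and

$$4-G(-\sigma)=-2\sinh(|\sigma|/2)\le1-e\cdot e^{-D/2},$$

while $\chi(D)\ge\int_0^De^{-r/2}\,dr=2-2e^{-D/2}$. In both cases the claim follows.

(iii) Here $t$ is constant and $q'(\sigma)=\sqrt{\min(b,g)/\max(b,g)}$. Hence

$$-\frac{dQ}{db}=t\,q'(\sigma)\Big(\frac1b+\frac1g\Big)\ge\frac{t}{\sqrt{bg}}\ge\frac{2t}{b+g}.\qquad∎$$

The height of $J_j$ at time $k$ is $\psi_j^k=\Phi_{\beta^{k+1}}(\gamma_j^k)$. By (H1) and (H2), it lies in $[-6\mu,0]$ and is non-increasing in $k$. For real $s$, put

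$$V_k(s)=\sum_{i,j}\rho_{ij}^kF(\psi_j^k+s).$$

**Lemma 6:** For every integer $a\ge0$ and every real $s$,

$$\sum_{k>a}V_k'(s)\le2V_a(s)+8\mu.$$

*Proof.* Let $Q_{ij}$ be the reserve of operation $(i,j)$, and define the potential

$$P_k=V_k(s)+\sum_{i,j}Q_{ij}(\beta_i^{k+1},\gamma_j^k)\,F'(\psi_j^k+s).$$

Since $\sum_{i,j}h_{ij}^k\le\mu$, we have $0\le P_k\le V_k(s)+4\mu$. It is therefore enough to prove $P_{k-1}-P_k\ge\frac12V_k'(s)$ for $k\ge1$.

*Step 1: reduction to one operation.* For an operation $(i,j)$ write

$$(b_0,g_0)=(\beta_i^k,\gamma_j^{k-1}),\quad(b_1,g_1)=(\beta_i^{k+1},\gamma_j^k),\quad A_0=\psi_j^{k-1}+s,\quad A_1=\psi_j^k+s,$$

and let $\pi=\pi_{ij}^k$, $\rho=\rho_{ij}^k$. Note that $A_0\ge A_1$. If $b_1>0$, put $H=\Phi_{\beta^{k+1}}(b_1)+s-2$. If $b_1=0$, put $H=-\infty$ and $F(H)=0$. Define

$$X=\pi F(A_0)-\rho F(A_1)-(\pi-\rho)F(H)+Q(b_0,g_0)F'(A_0)-Q(b_1,g_1)F'(A_1).$$

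The number $A_0$ depends only on the job, $H$ depends only on the processor, and $F\ge0$. By (4), the sum of $X$ over all operations is thus at most $P_{k-1}-P_k$. It remains to prove

$$X\ge\tfrac12\rho F'(A_1).\tag{10}$$

If $b_1=0$, then $\rho=0$, and the two reserves are $4h_{ij}^{k-1}$ and $4h_{ij}^{k-1}+4\pi$. Hence $X\ge\pi(F(A_0)-4F'(A_0))\ge0$. From now on let $b_1>0$.

*Step 2: the change of the reserve.* Put $f(z)=w_{ij}z^{-p}$ and

$$z=b_0+g_1,\qquad x=b_1-b_0,\qquad y=g_0-g_1,\qquad\delta=\min(x,y).$$

Then $\rho=f(z)-f(z+x)$ and $\pi=f(z)-f(z+y)$. Their minimum is $\nu=f(z)-f(z+\delta)$. We claim that

$$X\ge F'(A_1)\,Y,\qquad\text{where }Y=\tfrac12|\pi-\rho|+\frac{2\delta f(z+y)}{z+y}+\nu\,\chi(A_0-A_1).\tag{11}$$

All three terms of $Y$ are non-negative.

Since $Q\ge0$, the last two terms of $X$ are at least $\omega\,(Q(b_0,g_0)-Q(b_1,g_1))$ for every $\omega\in[F'(A_1),F'(A_0)]$. To estimate this difference, move from $(b_0,g_0)$ to $(b_0+\delta,g_0-\delta)$, and then parallel to an axis to $(b_1,g_1)$. By Lemma 5(iii), the first segment supplies the middle term of $Y$.

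Suppose that $x\ge y$, and take $\omega=F'(A_1)$. By convexity, the first three terms of $X$ are

$$\nu\big(F(A_0)-F(A_1)\big)+(\rho-\pi)\big(F(H)-F(A_1)\big)\ge\omega\big[\nu\chi(A_0-A_1)-(\rho-\pi)(A_1-H)\big].$$

On the second segment $b$ increases, $t$ decreases by $\rho-\pi$, and $\sigma\ge\ln(g_1/b_1)$. So (7) gives $A_1-H\le2+\max(\sigma,-3)$ along it. By Lemma 5(i), $Q$ decreases there by at least $(A_1-H+\frac12)(\rho-\pi)$. This proves (11).

Suppose that $x<y$, and take $\omega=F'(A_0)$. By (8), the first three terms of $X$ are

$$\nu\big(F(A_0)-F(A_1)\big)+(\pi-\rho)\big(F(A_0)-F(H)\big)\ge\omega\big[\nu\chi(A_0-A_1)+(\pi-\rho)\chi(A_0-H)\big].$$

On the second segment $g$ decreases and $t$ increases by $\pi-\rho$. At each of its points $(b_1,g)$, (H1) and (H2) give $A_0\ge\Phi_{\beta^{k+1}}(g)+s$. So $A_0-H\ge2+\min(\sigma,3)$ by (7). By Lemma 5(ii), $Q$ increases there by at most $(\chi(A_0-H)-\frac12)(\pi-\rho)$. Hence $X\ge F'(A_0)Y$, and (11) follows again.

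*Step 3: $Y\ge\rho/2$.* Note that $\rho\le|\pi-\rho|+\nu$. There are three cases.

If $y\le z$, then $\nu\le p\delta f(z)/z\le4\delta f(z+y)/(z+y)$. The first two terms of $Y$ suffice.

If $y>z$ and $x\le z/4$, then $\pi\ge(1-2^{-p})f(z)\ge\frac p2f(z)\ge2\rho$. The first term suffices.

Finally, let $y>z$ and $x>z/4$. Put $b^*=\max(b_0,z/4)$ and $g^*=g_1+z$. Since $b_0,g_1\le z$,

$$b^*\in[b_0,b_1]\cap[z/4,z],\qquad g^*\in[z,2z],\qquad g_1\le g^*/2<g^*\le g_0.$$

Let $\beta^*$ be $\beta^k$ with its $i$th entry replaced by $b^*$, so that $\beta^k\le\beta^*\le\beta^{k+1}$. Both $g^*/2$ and $g^*$ lie in $[b^*/2,8b^*]$, and $\ln8<3$. By (H1)–(H3),

$$A_0-A_1\ge\Phi_{\beta^*}(g^*)-\Phi_{\beta^*}(g^*/2)=\ln2.$$

Since $\chi(\ln2)>\frac12$, the first and third terms of $Y$ suffice. This proves (10). ∎

**Theorem 7:** For every $\alpha>1$ and every instance,

$$\sum_{k>25\mu}E_k\le208\,\mu.$$

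*Proof.* Put $W_a(s)=\sum_{k>a}V_k(s)$. Heights are non-positive, and $F=50F'\le50$ on $(-\infty,0]$. So Lemmas 6 and 4 give

$$W_{4\mu}(0)\le50\,(100E_{4\mu}+8\mu)\le50\cdot208\,\mu.$$

Since $\frac13e^{1/150}<\frac12$, we have $F(s+\frac13)\le F(s)+\frac12F'(s)$. For $a\ge1$, Lemma 6 then yields

$$W_a(s+\tfrac13)\le W_a(s)+V_a(s)+4\mu=W_{a-1}(s)+4\mu.$$

Applying this $21\mu$ times gives

$$W_{25\mu}(7\mu)\le50\cdot208\,\mu+84\mu^2\le208\mu\,(50+\mu).$$

On the other hand $F(\psi_j^k+7\mu)\ge50+\mu$, so $V_k(7\mu)\ge(50+\mu)E_k$. ∎

### C. The leading constant

Once $E_k$ is small, no operation can become much shorter. The proof is a cut argument of a kind familiar from the sensitivity analysis of convex network flows; compare [5].

**Lemma 8:** If $k<l$, then $t_{ij}^k\le t_{ij}^l+2E_k$ for every operation.

*Proof.* Put $\Delta=t^l-h^k$. Since $t_{ij}^k\le h_{ij}^k+E_k$, it suffices to show $\Delta_{ij}\ge-E_k$. By the monotonicity in (3),

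$$\sum_j\Delta_{ij}\ge0\ \text{ for all }i,\qquad\sum_i\Delta_{ij}\le\sum_i\rho_{ij}^k\ \text{ for all }j.$$

Let $x_i=\beta_i^l-\beta_i^{k+1}$ and $y_j=\gamma_j^k-\gamma_j^l$. Then $\Delta_{ij}$ has the sign of $y_j-x_i$. Suppose that $\Delta_{i_0j_0}<0$, and put $\mathcal I=\{i:x_i\ge x_{i_0}\}$ and $\mathcal J=\{j:y_j\ge x_{i_0}\}$. Subtracting the sums for the processors in $\mathcal I$ from those for the jobs in $\mathcal J$ gives

$$\sum_{i\notin\mathcal I,\ j\in\mathcal J}\Delta_{ij}+\sum_{i\in\mathcal I,\ j\notin\mathcal J}(-\Delta_{ij})\le E_k.$$

Every term on the left is non-negative, and $-\Delta_{i_0j_0}$ is one of them. ∎

**Lemma 9:** For fixed $m$, $n$ and $\alpha$, we have $\limsup_{\varepsilon\to0}\varepsilon R(m,n,\varepsilon)\le\kappa$.

*Proof.* All terms $o(1)$ below are uniform over instances of the given size. Let $a$ be the first index with $E_a\le\varepsilon^{1/2}$, and let $l=T(w,\varepsilon)-1$. Theorem 7 gives $\varepsilon a=o(1)$. So we may assume $a<l$, and we only need to bound $\varepsilon(l-a)$. Put

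$$S=\{i:\beta_i^l>0\},\qquad Z_k=\sum_{i\in S}\beta_i^k/\beta_i^l.$$

The sequence $Z_k$ is non-decreasing, and $Z_l=|S|$. We first show that

$$\sum_{k=k_1}^{k_2}E_k\le p\,(Z_{k_2}-Z_{k_1})+o(1)\qquad(a\le k_1\le k_2\le l).\tag{12}$$

By Lemmas 8 and 4, the operations with $t_{ij}^l<\varepsilon^{1/4}$ contribute $o(1)$ to $\sum_{a\le k<l}E_k$. For any other operation, Lemma 8 gives $t_{ij}^k\le(1+2\varepsilon^{1/4})t_{ij}^l$ for $a\le k<l$. The function (1) is convex in $\beta_i$, with derivative $-p\,t_{ij}^{1+\alpha}/w_{ij}^\alpha$. Therefore

$$\rho_{ij}^k\le p\,\frac{(t_{ij}^k)^{1+\alpha}}{w_{ij}^\alpha}\,(\beta_i^{k+1}-\beta_i^k)\le(p+o(1))\,t_{ij}^l\,\frac{\beta_i^{k+1}-\beta_i^k}{\beta_i^l+\gamma_j^l}.$$

This vanishes for $i\notin S$. For $i\in S$, drop $\gamma_j^l$ and use $\sum_jt_{ij}^l\le1+\varepsilon^{1/2}$. Summing over $k_1\le k<k_2$ and adding $E_{k_2}=o(1)$ gives (12).

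Since $E_k>\varepsilon$ for $k\le l$, (12) implies $\varepsilon(l-a)\le p|S|+o(1)$. This proves the lemma when $|S|\le\mu-1$. Every processor in $S$ has load at least 1 in $t^l$, so

$$|S|+E_l\le\sum_{i,j}t_{ij}^l\le n.$$

Hence $|S|\le n-1$, and the only remaining case is $|S|=m<n$.

In this case the job loads $L_j\le1$ in $t^l$ sum to at least $m+\varepsilon$. Let $0<v\le1$, and suppose that $a\le k\le l$ and $Z_k\le v$. Then $\beta^k\le v\beta^l$. By (3), the load of $J_j$ in $t^k$ is at least $\min(1,v^{-p}L_j)$.

Let $r$ be the number of jobs for which this minimum is 1. The total load in $t^k$ is at most $m+E_k<m+1$, so $r\le m$. Consequently

$$m+E_k\ge r+v^{-p}(m+\varepsilon-r)\ge m+v^{-p}\varepsilon,$$

that is, $\varepsilon\le v^pE_k$.

Fix an integer $K\ge1$. Group the indices $k\in[a,l]$ according to which of the intervals $[0,\frac1K),\dots,[\frac{K-1}K,1),[1,m]$ contains $Z_k$. Apply (12) to each group. This gives

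$$\varepsilon(l-a)\le\sum_{r=1}^K\Big(\frac rK\Big)^p\frac pK+p(m-1)+o(1).$$

Let $\varepsilon\to0$ and then $K\to\infty$. The sum tends to $p/(1+p)=1/(\alpha+1)$. ∎

### D. Proof of Theorem 1

*Upper bounds.* Theorem 7 gives $T(w,\varepsilon)\le25\mu+1+208\mu/\varepsilon\le234\mu/\varepsilon$. The largest overload is at most $E_k$, so it obeys the same bound. The upper bound in (b) is Lemma 9.

*Positive integer works.* We pad each construction with zero works until it has $m$ processors and $n$ jobs. Each minimum in (2) is continuous in the works and the other multipliers, also where some of these vanish. Indeed, at positive arguments the sum is jointly continuous, is less than 1 above the minimum, and is greater than 1 below it.

Hence $\beta^k$ and $\gamma^k$ are continuous in $w$ for fixed $k$. A small perturbation changes the times of the existing operations only slightly, and new operations only add load. Finitely many strict lower bounds on overloads therefore survive a perturbation to positive rational works. Multiplying all works by a common denominator does not change any of the times.

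*Lower bound in (a).* We may assume $\mu\ge2$. Take a chain of type I and length $r=\mu-1$.

First let $\tau$ be large. Then (5) gives $u_i^k=0$ for $k<i$, and $u_k^k=\tau-k+1$. By (6), for $k<r$ the load of $M_{k+1}$ in $t^k$ tends to $2-(\tau-k+1)^{-p}>1+\varepsilon$. So at least $r$ rounds are needed when $\Lambda$ is large.

Next suppose that $K+1:=\lfloor1/(\alpha\varepsilon)\rfloor\ge2$, and take $\tau=1/K$. By strict concavity,

$$\eta=1-\Big(1-\frac1{K+1}\Big)^p>\frac p{K+1}\ge\varepsilon.$$

The solution of (5) is

$$u_i^k=\frac1K\min\Big\{K+1,\ \big(k-(i-1)(K+1)\big)^+\Big\}.$$

For $(i-1)(K+1)\le k<i(K+1)$ we have $u_i^k\le1$ and $u_{i-1}^k=1+\tau$. By (6), the load of $M_i$ then tends to $1+\eta$. For large $\Lambda$, some processor thus has overload greater than $\varepsilon$ at every $k<r(K+1)$. This proves (a), and also the lower bound in (b) for $m\ge n$.

*Lower bound in (b) for $m<n$.* Take a chain of type II and length $m$, with $\eta=\varepsilon+\varepsilon^2$. Then $c\sim\varepsilon$ and $\tau\sim\alpha\varepsilon$. Let $k_i$ be the first $k$ with $u_i^k>1$.

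Lemma 2 and (5) give $u_i^k\le1+\tau$ for all $i$ and $k$. So for $i\ge2$, the sequence $u_i^k$ is zero up to time $k_{i-1}$ and then grows by at most $\tau$ per round. Together with Lemma 2, this gives

$$k_m\ge\frac{1-o(1)}{(\alpha+1)c}+\frac{m-1}{\tau}=\frac{\kappa-o(1)}{\varepsilon}.$$

For each $k$ below this bound, Lemma 3 shows that the loads of $J_1,\dots,J_m$ tend to 1 as $\Lambda\to\infty$. By (3) and $u_1^k\le(1+c)^\alpha$, the load of $J_0$ tends to at least $c/(1+c)=\eta$. For large $\Lambda$ the total load thus exceeds $m+\varepsilon$, so $E_k>\varepsilon$ at all these times.

*Part (c).* Take a star with $mc/(1+c)=\varepsilon+\varepsilon^2$. Lemma 2 gives the stated number of rounds. Put $B_i=(\sum_jw_{ij})^\alpha$. Then

$$\sum_iw_{ij}B_i^{-p}<1\quad\text{for every job }j,$$

and these strict inequalities survive padding, a small perturbation and scaling. Hence $(B,0)$ satisfies the optimality conditions, with no job tight. If $\beta^k$ is close enough to $B$, then (2) gives $\gamma^k=0$ and $\beta^{k+1}=B$. ∎

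## IV. CONCLUSIONS

The local bound of [8] amounts to $O(\log\frac1\varepsilon)$ rounds, with a constant that depends on the instance. Theorem 1 shows what replaces it when the whole run is counted and the constant may not depend on the works. For fixed $\alpha$ and $m,n\ge2$, the answer is $\Theta(\min(m,n)/\varepsilon)$ rounds. The case $m=n$ has the same order as the others, and its leading constant is smaller than that for $n=m+1$.

The contraction constant of [8] is a sum over the jobs with a positive multiplier at the optimum, so it is zero on the instances of Theorem 1(c). As $\varepsilon\to0$, these instances nevertheless need more than half the worst-case number of rounds, since $\kappa\le m/\alpha$. Even the best possible local rate therefore does not improve the worst-case order when $m<n$.

The constant 234 has not been optimized, and we have not shown that the limit in Theorem 1(b) is uniform in $m$ and $n$. Our bounds concern worst-case instances in exact arithmetic, so they do not explain the slowdown at $m=n$ in the experiments of [1].
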